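# The Geometry of Group-Structured Orthogonal Dictionary Learning using L1 Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unstructured orthogonal dictionary in $\mathbb R^n$ cannot be learned from much fewer than $n$ samples. This work studies dictionaries that are known up to an element of an arbitrary closed group $G$ of orthogonal matrices. Let $m(G)$ be the number of known Gaussian inputs that embed $G$ stably. We show that $C\,m(G)$ samples with unknown Bernoulli-Gaussian coefficients suffice for L1 minimization: the ground truth is a sharp minimizer on a large explicit region, and every global minimizer is close to a signed permutation of it. This holds at every density $\theta\in(0,1)$, with $C$ independent of the group and the dimension. Global recovery is exact for every group containing $-I$ in all but an exponentially small fraction of sparsity bases. It is also exact under every symmetry constraint on the atoms, where the sample size matches the counting bound up to a constant factor and an additive $\log n$.**

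## I. Introduction

Since the work of Mallat and Zhang [1], sparse representation has used two kinds of dictionaries. Designed dictionaries, such as Fourier and wavelet bases, are highly structured but fixed. Learned dictionaries are obtained by factoring a dataset $Y\in\mathbb R^{n\times L}$ as $DX$ with $X$ sparse. Many useful models lie between the two, including filter banks, dictionaries with a prescribed symmetry, and known bases seen through an unknown filter or shuffle. In the orthogonal case, the unknown part of each of these models ranges over a group.

Li, Zhu, Wakin and Tang [2] studied $\ell_1$ minimization over all orthogonal dictionaries. They state that the ground truth satisfies the Karush-Kuhn-Tucker conditions once $L$ is of order $\log n/(\theta(1-\theta)^2)$. Their proof checks these conditions entry by entry, with a separate subgradient for each entry. It therefore establishes stationarity under the rotations of each coordinate plane separately. Over the whole orthogonal group, a logarithmic sample size cannot give identifiability, because a circle of rotations fixes $X$ whenever $L\le n-2$.

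Their calculation raises a broader question: *against which groups of transformations does the $\ell_1$ norm identify the ground truth from few samples?* We give one answer for all groups, by comparing dictionary learning with the problem in which the coefficients are known.

**Notation** We write $\mathcal O_n$ for the orthogonal group and $\mathcal P_n$ for the signed permutation matrices. The entrywise $\ell_1$, Frobenius, operator and nuclear norms are $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. Distances and diameters use the Frobenius norm. Singular values are denoted by $\sigma_j$, and $\operatorname{sign}(0)=0$. A Gaussian matrix has iid $\mathcal N(0,1)$ entries. The positive constants $C,c$ may change from line to line and are absolute unless stated otherwise.

## II. Problem Formulation

### A. Data model and learning algorithm

Let $G$ be a closed subgroup of $\mathcal O_n$, possibly finite or disconnected. The learner knows a family $\mathcal D=\{D_0Q:Q\in G\}$ with $D_0\in\mathcal O_n$, observes
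$$Y=D_\sharp X_\sharp,\qquad D_\sharp\in\mathcal D,\quad X_\sharp\in\mathbb R^{n\times L},$$
and solves
$$\underset{D\in\mathcal D}{\text{minimize}}\ \ \|D^\top Y\|_1. \tag{1}$$

**Assumption 1.** *The entries of $X_\sharp$ are iid. Each is the product of independent $\mathrm{Ber}(\theta)$ and $\mathcal N(0,1)$ variables, where $\theta\in(0,1)$.*

This assumption is in force throughout.

### B. Learning with known coefficients

Our benchmark is a stable embedding in the sense of [3].

**Definition 1.** *Let $m(G)$ be the least $m\ge1$ such that a Gaussian $\Gamma\in\mathbb R^{n\times m}$ satisfies, with probability at least $1/2$,*
$$\tfrac12\sqrt m\,\|Q-Q'\|_F\le\|Q\Gamma-Q'\Gamma\|_F\le2\sqrt m\,\|Q-Q'\|_F\quad\text{for all }Q,Q'\in G. \tag{2}$$

This number does not involve sparsity, and it does not change when $G$ is conjugated by an orthogonal matrix. It is often easy to bound.

**Proposition 1.** *Suppose that in some orthonormal basis every $Q\in G$ has the form $\bigoplus_{j=1}^J I_{k_j}\otimes Q_j$ with $Q_j\in\mathcal O_{d_j}$. Then*
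$$m(G)\le C\max_j\lceil(d_j+\log J)/k_j\rceil.$$
*In particular, $m(\mathcal O_n)\le Cn$, and $m(G)\le C\log(2n)$ for abelian $G$. Moreover, $m(\mathcal P_n)\le C\log(2n)$.*

*Proof.* We have $\|(Q-Q')\Gamma\|_F^2=\sum_j\|(Q_j-Q_j')\Gamma_j\|_F^2$ with Gaussian $\Gamma_j\in\mathbb R^{d_j\times k_jm}$. Apply Lemma 5(c) of the appendix to each $\Gamma_j$. For $\mathcal P_n$, each row of $Q-Q'$ is one of at most $4n^2$ vectors $w^\top$. Apply the same lemma to each $w^\top\Gamma/\|w\|_2$ with $w\ne0$. □

## III. Main Results

### A. Identifiability for every group

**Theorem 1.** *For every $\theta\in(0,1)$ and $K\ge1$ there are $C,c>0$, depending only on $\theta$ and $K$, such that the following holds for every $n$ and $G$. If $L\ge C\,m(G)$, then with probability at least $1-e^{-cL}$,*
$$\|D^\top Y\|_1-\|X_\sharp\|_1\ge cL\,\|D-D_\sharp\|_*$$
*simultaneously for all $D\in\mathcal D$ satisfying*
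$$\|D-D_\sharp\|_F\le K\min_{\Pi\in\mathcal P_n}\|D-D_\sharp\Pi\|_F. \tag{3}$$

The theorem has a local and a global consequence. Already for $K=1$, the region (3) contains every $D\in\mathcal D$ whose atoms are each within $45^\circ$ of the corresponding true atoms, and $D_\sharp$ is the unique minimizer there. Any global minimizer $\widehat D\ne D_\sharp$ of (1) must violate (3). Since $\|\widehat D-D_\sharp\|_F^2\le4n$, every global minimizer satisfies
$$\frac1n\min_{\Pi\in\mathcal P_n}\|\widehat D-D_\sharp\Pi\|_F^2\le\frac4{K^2}.$$

### B. Exact global identifiability

The next two theorems establish
$$\|D^\top Y\|_1-\|X_\sharp\|_1\ge cL\min_{\Pi\in\mathcal P_n}\|D-D_\sharp\Pi\|_*\quad\text{for all }D\in\mathcal D. \tag{4}$$
Under (4), the global minimizers of (1) are exactly the feasible signed permutations of $D_\sharp$. In both theorems, $C$ and $c$ depend only on $\theta$.

**Theorem 2.** *Let $\mathcal A$ be any subgroup of $\mathcal P_n$, and let $G$ consist of the orthogonal matrices that commute with $\mathcal A$. Let $b$ be the least number of vectors whose $\mathcal A$-orbits span $\mathbb R^n$. If $L\ge C(b+\log n)$, then (4) holds with probability at least $1-e^{-cL}$. If $L<b$, then even $Y$ and $X_\sharp$ together do not determine $D_\sharp$.*

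This covers the orthogonal dictionaries whose atoms are permuted in a prescribed way, up to sign, by a finite symmetry group of the signal space. For a group permuting the atoms freely, $b=n/|\mathcal A|$. For example, an orthogonal filter bank with $d$ channels has $b=d$, whatever the filter length.

The term $\log n$ cannot be removed in general. The group of $2\times2$ block-diagonal orthogonal matrices has $b=2$. If $L=o(\log n)$, then with probability tending to one some block has no nonzero coefficient.

**Theorem 3.** *Let $G$ be any closed subgroup of $\mathcal O_n$ containing $-I$. There is a set of $U\in SO(n)$ of Haar measure at least $1-e^{-c_0n}$, with $c_0>0$ absolute, having the following property. If $\mathcal D=\{QU:Q\in G\}$ and $L\ge C\,m(G)$, then (4) holds with probability at least $1-e^{-cL}$.*

For instance, suppose that signals sparse in a typical known basis undergo one unknown signed shuffle of their coordinates. Then (1) recovers the shuffle, up to the ambiguity in (4), from $O(\log n)$ samples.

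**Remark 1.** The conclusion (4) cannot hold for all groups and all bases with $L=C\,m(G)$. Let $G\cong\mathbb Z_2^N$ act on $\mathbb R^{2N}\oplus(\mathbb R^{2^N})^{k}$ as follows. The $j$th generator reflects the $j$th coordinate plane of $\mathbb R^{2N}$ across a line at angle $\pi/8$. On each of the other $k$ summands it acts by the regular representation.

For large $k$, the law of large numbers gives $m(G)=1$. For fixed $L$ and large $N$, some plane has only zero coefficients with high probability. Its generator is not in $\mathcal P_n$, yet it preserves $\|X_\sharp\|_1$.

We do not know whether $C(m(G)+\log n)$ samples always give (4). We also do not optimize the dependence on $\theta$, or give an efficient algorithm for (1).

### C. Related work

- For unstructured dictionaries, [4]–[6] prove local identifiability, and [7] proves uniqueness of the sharp local minimum. Efficient algorithms appear in [8], [9]. All of these use at least of order $n$ samples.
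- For circulant dictionaries, [10] proves identifiability from order $n\log n$ Bernoulli-Gaussian samples when $1/n<\theta<1/4$, and [11] gives an efficient algorithm with about $n^{4.5}$ samples. Approximate local recovery of Kronecker dictionaries is proved in [12]. These works allow non-orthogonal dictionaries, but each treats one structure.
- Formulations and algorithms for dictionaries with general symmetries are developed in [13], [14]. Theorem 2 gives a sample complexity for the orthogonal case.
- The closest result in generality is the transversality theorem of [15]. For any compact group, a generic rotation of a low-dimensional semialgebraic set meets each orbit in at most one pair $\pm x$. That result can apply to a single sample. It is algebraic and requires a generic basis, and it does not concern $\ell_1$ minimizers or give a growth bound.
- Our proof uses Sudakov's inequality, decoupling as in [16], and truncated lower bounds in the spirit of the small-ball method [17]. The formula for $\mathbb E|q^\top x|$ used below is standard, see [9].

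## IV. Proof

Write $X=X_\sharp$, $S=\operatorname{sign}(X)$, $m=m(G)$ and $\mu=\theta\sqrt{2/\pi}$. For $D\in\mathcal D$, put $Q=D^\top D_\sharp\in G$ and $E=Q-I$. Then $E$ has the same singular values as $D-D_\sharp$. Define
$$\Lambda(M)=\langle S,MX\rangle-\mu L\operatorname{tr}M,\qquad Z(M)=\sum_{(i,l):X_{il}=0}|(MX)_{il}|,$$
$$\Delta(Q)=\sum_{i,l}\big(|(QX)_{il}|-S_{il}(QX)_{il}\big).$$
Every term of $\Delta$ is nonnegative, so $\Delta(Q)\ge Z(E)$. Since $\operatorname{tr}E=-\frac12\|E\|_F^2$,
$$F(Q):=\|QX\|_1-\|X\|_1=\Lambda(E)-\tfrac{\mu L}2\|E\|_F^2+\Delta(Q). \tag{5}$$

Theorem 1 rests on three lemmas. In each, "with high probability" means with probability at least $1-e^{-c'L}$ whenever $L\ge C'm$. Here $C',c'$ depend only on $\theta$, and on $\varepsilon\in(0,1)$ where it appears.

**Lemma 1.** *With high probability, $\Lambda(E)\ge-\varepsilon L\|E\|_*$ for all $Q\in G$.*

**Lemma 2.** *Let $c_1=2^{-13}\theta(1-\theta)$. With high probability, $Z(E)\ge c_1L(\|E\|_*-\|E\|_F^2)$ for all $Q\in G$.*

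**Lemma 3.** *Let $c_2=\mu(1-\theta)/28$. With high probability, for all $Q\in G$,*
$$\Delta(Q)/L\ge\tfrac\mu2\|E\|_F^2+c_2\operatorname{dist}(Q,\mathcal P_n)^2-\varepsilon(\|E\|_*+1).$$

They are proved in the appendix. The idea is as follows. If $E$ has $r$ singular values of size about $t$, then the estimates at scale $t$ fail with probability $e^{-cLr}$. Applying (2) to the powers of $Q$ shows that $G$ has only $e^{Cmr}$ such elements at resolution $t$. Thus $L\ge Cm$ suffices at every rank and scale, and the scales add up to the nuclear norm.

We also need to round orthogonal matrices. For a unit vector $q$, let $d(q)=\min_{j,\pm}\|q\pm e_j\|_2$, so that $d(q)^2=2-2\|q\|_\infty$.

**Lemma 4.** *Let $Q\in\mathcal O_n$ have rows $q_i$. Its entries of modulus greater than $1/\sqrt2$ lie in distinct rows and columns. Any $\Pi\in\mathcal P_n$ that agrees with their signs satisfies*
$$\|Q-\Pi\|_F^2\le7\sum_id(q_i)^2\le7\operatorname{dist}(Q,\mathcal P_n)^2.$$

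*Proof.* The first claim holds because rows and columns are unit vectors. A row with such an entry contributes exactly $d(q_i)^2$. Any other row contributes at most $4$ and has $d(q_i)^2\ge2-\sqrt2>4/7$. The last inequality holds row by row. □

### A. Proof of Theorem 1

Work on the events of Lemmas 1–3 with $\varepsilon\le c_1/2$. Let $Q\ne I$ satisfy (3), and put $K_1=8/c_1$.

If $\|E\|_*\ge K_1\|E\|_F^2$, then (5) and Lemmas 1 and 2 give
$$F(Q)/L\ge\tfrac{c_1}2\|E\|_*-2\|E\|_F^2\ge\tfrac{c_1}4\|E\|_*.$$

Otherwise $\|E\|_F\le\|E\|_*<K_1\|E\|_F^2$, so $\|E\|_*\ge1/K_1$. By (3), $\operatorname{dist}(Q,\mathcal P_n)^2\ge\|E\|_*/(K^2K_1)$. Now (5) and Lemmas 1 and 3 give
$$F(Q)/L\ge\Big(\frac{c_2}{K^2K_1}-\varepsilon(2+K_1)\Big)\|E\|_*.$$
Choose $\varepsilon$ small in terms of $\theta$ and $K$. □

### B. Proof of Theorem 2

Call $G$ *$K$-rigid* if $\operatorname{dist}(Q,G\cap\mathcal P_n)\le K\operatorname{dist}(Q,\mathcal P_n)$ for all $Q\in G$. For such a group, Theorem 1 implies (4). Indeed, let $\Pi\in G\cap\mathcal P_n$ be nearest to $Q$. Then $\Pi^\top Q\in G$ satisfies (3), and $F(\Pi^\top Q)=F(Q)$.

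**Rigidity** Let $Q$ commute with $\mathcal A$, and let $\Omega=\{\pm e_1,\dots,\pm e_n\}$. Send $\omega\in\Omega$ to $\omega'\in\Omega$ when $\langle Q\omega,\omega'\rangle>1/\sqrt2$. This partial map is injective and equivariant under the group $\pm\mathcal A$. Its domain and range therefore contain equally many orbits of each isomorphism type, and so do their complements.

The map thus extends to an equivariant bijection of $\Omega$, that is, to some $\Pi\in G\cap\mathcal P_n$. By Lemma 4, $G$ is $3$-rigid.

**The embedding number** Decompose $\mathbb R^n=\bigoplus_jV_j^{\oplus a_j}$, where the $V_j$ are distinct real irreducible representations of $\mathcal A$. Let $f_j\in\{1,2,4\}$ be the dimension of the division algebra $\operatorname{End}_{\mathcal A}(V_j)$, and put $k_j=\dim V_j/f_j$.

On the $j$th summand, the commutant of $\mathcal A$ is the algebra of $a_j\times a_j$ matrices over this division algebra. It acts as $k_j$ orthogonal copies of a representation of real dimension $d_j=f_ja_j$.

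The regular representation contains $V_j$ exactly $k_j$ times, and $\mathbb R^n$ is a quotient of $b$ copies of it. Hence $a_j\le bk_j$ and $d_j/k_j\le4b$. Proposition 1 gives $m(G)\le C(b+\log n)$, which proves the first claim.

**Necessity** If $L<b$, the orbits of the columns of $X$ span a proper invariant subspace. The reflection across this subspace belongs to $G\setminus\{I\}$ and fixes $X$. □

### C. Proof of Theorem 3

If $m>c_0n$, use Theorem 1 for the $1$-rigid group $\mathcal O_n$, which has $m(\mathcal O_n)\le Cn$. Otherwise, since $\mathcal D=U(U^\top GU)$, it suffices to show that $U^\top GU$ is $K$-rigid for most $U$. We take $K=1+1/t$, where $t\in(0,1)$ is a small absolute constant.

If rigidity fails, there are $Q\in G$ and $\Pi\in\mathcal P_n$ such that
$$\delta:=\|Q-U\Pi U^\top\|_F<K^{-1}\min_\pm\|Q\pm I\|_F.$$
After changing both signs if necessary, $\operatorname{tr}\Pi\ge0$. Put $k=n-\operatorname{tr}\Pi=\frac12\|\Pi-I\|_F^2$. Then $K\delta<\delta+\sqrt{2k}$, so $k\ge1$ and $\delta\le t\sqrt{2k}$.

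The matrix $\Pi$ differs from $I$ in at most $k$ columns, which leaves at most $(2n^2)^k$ choices for it. With $N_t$ as defined in the appendix, (7) gives
$$N_t(Q-I)\le8\big(k\sqrt{2/t}+2k\big)\le32k/\sqrt t.$$
By Lemma 8, $Q$ lies within $Ct^{3/4}\sqrt k$ of one of at most $\exp(Cmk/\sqrt t)$ matrices $\widehat Q$ that do not depend on $U$. For small $t$ this forces
$$f(U):=\|U\Pi U^\top-\widehat Q\|_F\le\sqrt k/4.$$

Fix $\Pi$ and $\widehat Q$. Note that $n\ge1/c_0$ is large. The function $f$ is $2$-Lipschitz, and $\mathbb E\,U\Pi U^\top=(\operatorname{tr}\Pi/n)I$. Hence $\mathbb Ef^2\ge n-(\operatorname{tr}\Pi)^2/n\ge k$. Lemma 5(d) gives $\mathbb Ef\ge\sqrt k/2$, and then $\mathbb P(f\le\sqrt k/4)\le2e^{-cnk}$. The total failure probability is at most
$$\sum_{k\ge1}2\exp\Big(k\big(\log(2n^2)+Cm/\sqrt t-cn\big)\Big)\le e^{-c_0n}$$
when $c_0$ is small enough. □

## Appendix

### A. Technical Tools

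**Lemma 5** (Standard facts [18]–[20]). *Let $\Gamma$ be Gaussian, $g\sim\mathcal N(0,1)$ and $u>0$.*

*(a) If $f=f(\Gamma)$ is $1$-Lipschitz, then $\mathbb P(f>\operatorname{med}f+u)\le\mathbb P(g>u)$, $\operatorname{Var}f\le1$, and $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}$ for all real $\lambda$.*

*(b) (Sudakov) A bounded set $\mathcal T$ with $w=\mathbb E\sup_{A\in\mathcal T}\langle\Gamma,A\rangle$ can be partitioned into at most $\exp(Cw^2/u^2)$ sets of diameter at most $u$.*

*(c) If $\Gamma\in\mathbb R^{d\times N}$ and $d\le N$, then with probability at least $1-2e^{-u^2/2}$ its singular values are within $\sqrt d+u$ of $\sqrt N$.*

*(d) A $1$-Lipschitz function $f$ on $SO(n)$, $n\ge3$, satisfies $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cnu^2}$ under Haar measure.*

For $t>0$, define two ways of counting the singular values at scale $t$:
$$r_t(M)=\sum_j\min\{\sigma_j^2/t^2,1\},\qquad N_t(M)=\sum_j\min\{\sigma_j^2/t^2,\sqrt{\sigma_j/t}\}.$$
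The vector of singular values is a $1$-Lipschitz function of $M$, so $\sqrt{r_t}$ is $(1/t)$-Lipschitz. Checking one singular value at a time gives, for $v\ge1$ and $\eta>0$,
$$r_{vt}(M)\le v^{-1/2}N_t(M),\qquad\sum_{t\in2^{\mathbb Z}}\eta t\,N_{\eta t}(M)\le C\|M\|_*. \tag{6}$$
Weyl's inequality $\sigma_{2j-1}(A+B)\le\sigma_j(A)+\sigma_j(B)$ gives
$$N_t(A+B)\le8\big(N_t(A)+N_t(B)\big). \tag{7}$$

### B. Consequences of the Embedding

We may assume $G\ne\{I\}$. For a matrix $B$ with $n$ rows, define the seminorm
$$\|B\|_G=\sup_{Q\ne Q'\in G}\frac{\|(Q-Q')B\|_F}{\|Q-Q'\|_F}\le\|B\|.$$

**Lemma 6.** *A Gaussian $\Gamma\in\mathbb R^{n\times m}$ has $\mathbb E\|\Gamma\|_G^2\le9m$. If $L\ge m$, then with probability at least $1-2e^{-2L}$,*
$$\|X\|_G\le9\sqrt L,\qquad\|S\|_G\le9\sqrt L. \tag{8}$$

*Proof.* The first claim follows from (2) and Lemma 5(a). Let $\Gamma'\in\mathbb R^{n\times L}$ be the Gaussian factor of $X$. The squared seminorm is subadditive over blocks of columns, and does not decrease when columns are added. Hence $\mathbb E\|\Gamma'\|_G^2\le9m\lceil L/m\rceil\le18L$, and for $\lambda>0$,
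$$\mathbb Ee^{\lambda\|\Gamma'\|_G}\le e^{5\lambda\sqrt L+\lambda^2/2}.$$
We have $X=\mathbb E[\Gamma'\mid X]$ and $\sqrt{2/\pi}\,S=\mathbb E[\Gamma'\mid S]$. By Jensen's inequality, both matrices obey the same bound. Taking $\lambda=2\sqrt L$ shows that each has seminorm above $7\sqrt L$ with probability at most $e^{-2L}$. □

The next lemma isolates one scale of $Q-I$ by averaging powers of $Q$. Put
$$H_t(Q)=(I-Q)\big((1+t)I-Q\big)^{-1}=\sum_{k\ge0}p_k(I-Q^k),\qquad p_k=\frac t{(1+t)^{k+1}}.$$
Here $\sum p_k=1$, $\sum kp_k=1/t$, and $H_t(Q)^\top=H_t(Q^\top)$.

An eigenvalue $z$ of $I-Q$ with $|z|=\sigma\le2$ has $\operatorname{Re}z=\sigma^2/2$. The corresponding eigenvalue $h=z/(t+z)$ of $H_t(Q)$ has $|h|^2=\sigma^2/(t^2+\sigma^2+t\sigma^2)$. Therefore
$$\tfrac14\min\{\sigma^2/t^2,1\}\le|h|^2\le\min\{\sigma^2/t^2,1\},\qquad\operatorname{Re}h=(1+t/2)|h|^2. \tag{9}$$

**Lemma 7.** *For $Q,Q'\in G$ and any $B$, we have $I-Q=\int_0^\infty H_t(Q)^2\,dt$ and*
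$$\|(H_t(Q)-H_t(Q'))B\|_F\le\|B\|_G\frac{\|Q-Q'\|_F}t,\qquad\|H_t(Q)B\|_F\le2\|B\|_G\sqrt{r_t(Q-I)}.$$

*Proof.* The identity follows from $\int_0^\infty z^2(t+z)^{-2}dt=z$. The first inequality follows from the series, since $Q^k,Q'^k\in G$ and $\|Q^k-Q'^k\|_F\le k\|Q-Q'\|_F$.

For $t\ge2$, the second inequality follows by taking $Q'=I$. For $t\le2$, use the series, the Cauchy-Schwarz inequality, and
$$\sum_kp_k\|I-Q^k\|_F^2=2\operatorname{tr}H_t(Q)\le4r_t(Q-I),$$
which holds by (9). □

**Lemma 8.** *For $t,r>0$, the set $\{Q\in G:N_t(Q-I)\le r\}$ can be partitioned into at most $e^{Cmr}$ sets of diameter at most $256\,t\sqrt r$.*

*Proof.* For an integer $j\ge0$, put $\rho=2^{j+9}t\sqrt r$. We show that any subset of diameter at most $\rho$ splits into at most $\exp(Cmr\,2^{-2j/3})$ pieces of diameter at most $\rho/2$. Applying this from a large $j$ down to $j=0$ proves the lemma.

Fix a matrix $\Gamma_0$ satisfying (2) and a point $Q'$ of the subset. Replace each point $Q$ by $R=Q'^\top Q\in G$. Then $\|R-I\|_F\le\rho$, and $N_t(R-I)\le16r$ by (7). Put $v=2^{4j/3}$ and $s=vt$. By (6), $r_s(R-I)\le16rv^{-1/2}$.

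Let $P_R$ project onto the spectral subspace of $R$ on which the singular values of $R-I$ exceed $s$. By (9), both $\|P_RB\|_F$ and $s^{-1}\|(I-P_R)(R-I)B\|_F$ are at most $2\|H_s(R)B\|_F$. By Lemma 7, this is at most $16\sqrt r\,v^{-1/4}\|B\|_G$. Taking $B=\Gamma_0$ gives
$$\|(I-P_R)(R-I)\Gamma_0\|_F\le32\,tv^{3/4}\sqrt{mr}=\sqrt m\,\rho/16.$$
Taking a Gaussian $B=\Gamma\in\mathbb R^{n\times m}$ and using Lemma 6 gives
$$\mathbb E\sup_R\langle\Gamma,P_R(R-I)\Gamma_0\rangle\le2\sqrt m\,\rho\ \mathbb E\sup_R\|P_R\Gamma\|_F\le96\,m\sqrt r\,v^{-1/4}\rho.$$

By Lemma 5(b), the matrices $P_R(R-I)\Gamma_0$ split into at most $\exp(Cmrv^{-1/2})$ pieces of diameter at most $\sqrt m\rho/8$. Within one piece, $\|(R-R')\Gamma_0\|_F\le\sqrt m\rho/4$. The lower bound in (2) gives $\|R-R'\|_F\le\rho/2$. □

**Lemma 9.** *Let $\eta\in(0,1)$, let $T\ge1$ be a power of two, and let $L\ge m/\eta^3$. For each $t\in2^{\mathbb Z}$ with $t\le T$, there are a deterministic map $Q\mapsto Q_t$ from $G$ to $G$ and numbers $e_t(Q)\ge\eta^2$ with these properties.*

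*(a) $\|Q-Q_t\|_F^2\le t^2e_t(Q)$ and $\sum_tt\,e_t(Q)\le C\eta(\|Q-I\|_*+T)$.*

*(b) If $\|Q-I\|_F\le1/2$, then $\|Q_t-I\|_F\le1/2$.*

*(c) Suppose that for each $t$ we are given at most $2T/(\eta t)$ families of random variables $(W(Q))_{Q\in G}$ with $\mathbb P(W(Q)>w)\le e^{-w}$ for all $w>0$. With probability at least $1-e^{-\eta^2L}$, we have $W(Q_t)\le Le_t(Q)$ for all $t$, all families at scale $t$, and all $Q$.*

*Proof.* With a large absolute constant $C_0$, put
$$e_t(Q)=C_0\eta^2\big(1+N_{\eta t}(Q-I)+\log(T/t)\big).$$
For each integer $r\ge1$, partition $\{Q:r-1\le N_{\eta t}(Q-I)<r\}$ by Lemma 8. Split each cell according to whether $\|Q-I\|_F\le1/2$. Let $Q_t$ be a fixed point of the cell containing $Q$. This gives (b), and (a) follows using (6).

For (c), take a union bound over the at most $2e^{Cmr}$ chosen points, at level
$$w=(C+2)mr+\eta^2L+2\log\frac{2T}{\eta t}.$$
The failure probability is at most
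$$e^{-\eta^2L}\sum_t\frac{\eta t}{2T}\sum_{r\ge1}2e^{-2mr}\le e^{-\eta^2L}.$$
Finally, $w\le Le_t(Q)$ because $1\le m\le\eta^3L$. □

Elements very close to $I$ will be handled by taking powers. For $s\in[0,1]$, define
$$\phi_s(A)=\sum_{j\ge1}a_j(s)A^j,\qquad a_j(s)=\frac1{j!}\prod_{i=1}^{j-1}(s-i).$$
Then $a_1=1$, $|a_j(s)|\le1/j$, $|a_j'(s)|\le1$ and $\phi_1(A)=A$.

**Lemma 10.** *If $Q\in\mathcal O_n$ and $0<\|Q-I\|_F\le\rho\le1/4$, then there is $k\ge2$ such that $A=Q^k-I$ satisfies*
$$\rho<\|A\|_F\le2\rho,\qquad\|A\|_*\le k\|Q-I\|_*,\qquad k(Q-I)=\phi_{1/k}(A).$$

*Proof.* Take the least $k$ with $\|Q^k-I\|_F>\rho$. It exists because $Q$ has a small nonzero eigenangle. The two norm bounds follow from the triangle inequality.

For every eigenangle $\alpha\in(-\pi,\pi]$ and every $j\le k$, we have $|e^{ij\alpha}-1|\le1/2$. Induction on $j$ gives $|k\alpha|<1$. Thus $Q$ is the principal root $(I+A)^{1/k}$, and the binomial series gives the identity. □

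In the remaining proofs we intersect all events with (8). We abbreviate $e_t=e_t(Q)$ when $Q$ is clear.

### C. Proof of Lemma 1

**A fixed matrix** For $\|M\|\le1$ and $0<\lambda\le c$, we claim that
$$\mathbb Ee^{\lambda\Lambda(M)}\le e^{C\lambda^2L\|M\|_F^2}. \tag{10}$$
By independence, it suffices to treat one column $x$ with signs $s$. By Cauchy-Schwarz, we may treat the diagonal and off-diagonal parts separately, with $2\lambda$ in place of $\lambda$.

The diagonal part $\sum_iM_{ii}(|x_i|-\mu)$ is a sum of independent centered subgaussian variables, so it obeys the bound. The off-diagonal part is the average of $4s_J^\top M_{J,J^c}x_{J^c}$ over all subsets $J$. For fixed $J$, the vectors $s_J$ and $x_{J^c}$ are independent. Their coordinates have moment generating functions at most that of $\mathcal N(0,1)$, so we may replace them in turn by Gaussian vectors. This gives the bound
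$$\prod_j\big(1-64\lambda^2\sigma_j(M_{J,J^c})^2\big)^{-1/2}\le e^{C\lambda^2\|M\|_F^2}.$$
Jensen's inequality over $J$ completes the proof of (10).

**All scales** Apply Lemma 9 with small $\eta$. For dyadic $t\le T$, put
$$M_t(Q)=\frac1t\int_t^{2t}H_s(Q)^2ds.$$
By (9), $\|M_t(Q)\|\le1$ and $\|M_t(Q)\|_F^2\le r_t(Q-I)$. By (10), Lemma 9(c) applies to
$$W(Q)=\sqrt\eta\,\Lambda(M_t(Q))-C\eta L\,r_t(Q-I).$$
Write $r_t=r_t(E)$. Since $\sqrt{r_t(Q_t-I)}\le\sqrt{r_t}+\sqrt{e_t}$, we obtain
$$\Lambda(M_t(Q_t))\le CL\big(\sqrt\eta\,r_t+e_t/\sqrt\eta\big).$$

To pass from $Q_t$ to $Q$, note that for all matrices $A,B$,
$$|\Lambda(AB)|\le\|A^\top S\|_F\|BX\|_F+L\|A\|_F\|B\|_F. \tag{11}$$
With $H=H_s(Q)$ and $H'=H_s(Q_t)$, write $H^2-H'^2=H(H-H')+(H-H')H'$. Apply (11), and then Lemma 7 to the matrices $S$, $X$ and $I$. This gives
$$|\Lambda(M_t(Q)-M_t(Q_t))|\le CL\sqrt{e_t}\,(\sqrt{r_t}+\sqrt{e_t})\le CL\big(\sqrt\eta\,r_t+e_t/\sqrt\eta\big).$$

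The same estimates give $|\Lambda(H_s(Q)^2)|\le CL\|E\|_F^2/s^2\le CL\|E\|_*/s^2$. By Lemma 7,
$$-E=\sum_{t\le T}tM_t(Q)+\int_{2T}^\infty H_s(Q)^2ds.$$
Summing with (6) and Lemma 9(a) yields
$$-\Lambda(E)\le CL\big(\sqrt\eta\,(\|E\|_*+T)+\|E\|_*/T\big).$$
Given $\varepsilon_1>0$, choose $T$ large and then $\eta$ small. With high probability,
$$\Lambda(Q-I)\ge-\varepsilon_1L(\|Q-I\|_*+1)\quad\text{for all }Q\in G. \tag{12}$$

**Removing the constant term** Take $\rho=\varepsilon/400$ and $\varepsilon_1=\varepsilon\rho/4$. If $\|E\|_F>\rho$, then (12) gives $\Lambda(E)\ge-\frac\varepsilon2L\|E\|_*$.

If $0<\|E\|_F\le\rho$, Lemma 10 gives $kE=A+ABA$. Here $A=Q^k-I$, and $B=\sum_{j\ge2}a_j(1/k)A^{j-2}$ has $\|B\|\le1$. The previous case applies to $A$. By (8) and (11),
$$|\Lambda(ABA)|\le82L\|A\|_F^2\le164\rho L\|A\|_*.$$
Hence $k\Lambda(E)\ge-\varepsilon L\|A\|_*\ge-\varepsilon Lk\|E\|_*$. □

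### D. Proof of Lemma 2

Put $\gamma=\theta(1-\theta)/32$, and define
$$Z_t(M)=\sum_{(i,l):X_{il}=0}\min\{(MX)_{il}^2/t^2,1\},\qquad b_t(M)=\max_Jr_t(M_{J,J^c}),$$
where $J$ ranges over subsets of $\{1,\dots,n\}$.

**A fixed matrix** We claim that every $M$ satisfies
$$\mathbb Ee^{-Z_t(M)}\le e^{-\gamma Lb_t(M)}. \tag{13}$$

We first prove a sampling inequality. Let $A'$ be obtained from a matrix $A$ by keeping each row independently with probability $p$. Let $w_i\in[0,1]$ be the diagonal entries of the spectral truncation $\min\{AA^\top,I\}$, so that $\sum_iw_i=r_1(A)$. By monotonicity of eigenvalues, $r_1(A')$ is at least the sum of $w_i$ over the kept rows. Thus, for $0\le a\le1$,
$$\mathbb Ee^{-ar_1(A')}\le\prod_i\big(1-p(1-e^{-aw_i})\big)\le e^{-ap\,r_1(A)/2}. \tag{14}$$
The same holds for columns.

To prove (13), it suffices to take $t=1$, one column $x$, and a maximizing set $J$. Form $J_1$ by keeping each index $i\in J$ with $x_i=0$ independently with probability $1/2$. Let $J_2$ be the support of $x$ in $J^c$. These are independent random subsets, with rates $(1-\theta)/2$ and $\theta$.

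Since $e^{-\min\{z^2,1\}}\le\frac12+\frac12e^{-z^2/2}$, the expectation in (13) is at most $\mathbb E\exp(-\frac12\|(Mx)_{J_1}\|_2^2)$. Conditionally on $x_J$, $J_1$ and $J_2$, the vector $(Mx)_{J_1}$ is Gaussian with covariance $AA^\top$, where $A=M_{J_1,J_2}$. Whatever its mean, the conditional expectation is at most
$$\det(I+AA^\top)^{-1/2}\le e^{-r_1(A)/4}.$$
Applying (14) to the rows and then to the columns proves (13).

**All scales** Call $(R,s)\in G\times[0,1]$ *admissible* if $s=1$ or $\|R-I\|_F\le1/2$. For such a pair, put $M=\phi_s(R-I)$, so that $\|M\|\le2$.

Apply Lemma 9 with $T=2$. Round $s$ up to a point $s_t$ of the grid $\{1-j\eta t:j=0,1,\dots\}\cap[0,1]$, which has at most $4/(\eta t)$ points. The pair $(R_t,s_t)$ is admissible by Lemma 9(b). With $M'=\phi_{s_t}(R_t-I)$ and $e_t=e_t(R)$, we claim that
$$\|M-M'\|_F+L^{-1/2}\|(M-M')X\|_F\le C\big(\|R-R_t\|_F+|s-s_t|\big)\le Ct\sqrt{e_t}. \tag{15}$$

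For $s=1$, this follows from (8). Otherwise, $A=R-I$ and $A'=R_t-I$ have Frobenius norm at most $1/2$. Write
$$A^j-A'^j=\sum_{i=0}^{j-1}A^{j-1-i}(A-A')A'^i.$$
Each term, multiplied by $X$, has Frobenius norm at most $2^{1-j}\cdot9\sqrt L\,\|A-A'\|_F$. To see this, apply (8) to $(A-A')X$ when $i=0$, and to $A'X$ when $i\ge1$. Similarly, $\|A'^jX\|_F\le2^{-j}\cdot9\sqrt L$. Summing with the bounds on $a_j$ and $a_j'$ controls the second term of (15). The same argument with $I$ in place of $X$ controls the first.

By (13), Lemma 9(c) applies to $\gamma Lb_t-Z_t$ evaluated at $\phi_s(R-I)$, with one family for each grid point $s$. For inadmissible pairs we set this variable to zero. Hence
$$Z_t(M')\ge\gamma Lb_t(M')-Le_t.$$
By (15), replacing $M'$ by $M$ changes $\sqrt{Z_t}$ by at most $C\sqrt{Le_t}$, and $\sqrt{b_t}$ by at most $C\sqrt{e_t}$. Therefore
$$Z_t(M)\ge\tfrac\gamma4Lb_t(M)-CLe_t. \tag{16}$$

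Let $M^\circ$ be the off-diagonal part of $M$. Summing over dyadic $t\le2$ gives
$$\sum_ttZ_t(M)\le4Z(M),\qquad\sum_tt\,b_t(M)\ge\tfrac12\max_J\|M_{J,J^c}\|_*\ge\tfrac18\|M^\circ\|_*.$$
The last step holds because the zero-padded blocks $M_{J,J^c}$ average to $M^\circ/4$. By (16) and Lemma 9(a), every admissible pair satisfies
$$Z(M)\ge\tfrac\gamma{128}L\|M^\circ\|_*-C\eta L(\|R-I\|_*+2). \tag{17}$$

**Conclusion** Let $Q\ne I$. If $\|E\|_F>1/4$, put $k=1$. Otherwise take $k$ from Lemma 10 with $\rho=1/4$. In both cases $(R,s)=(Q^k,1/k)$ is admissible, $M=kE$, and $1/4<\|R-I\|_*\le k\|E\|_*$.

The diagonal of $E$ has nuclear norm $\frac12\|E\|_F^2$. Dividing (17) by $k$ gives
$$Z(E)\ge\tfrac\gamma{128}L\big(\|E\|_*-\tfrac12\|E\|_F^2\big)-C\eta L\|E\|_*.$$
Choose $\eta$ so that $C\eta\le\gamma/256=c_1$. □

### E. Proof of Lemma 3

**A Lipschitz lower bound** Let $\bar\Phi$ be the standard Gaussian tail function, and define $a>0$ by $\bar\Phi(a)=\theta/2$. Let $\psi$ be the odd function that vanishes on $[-a,a]$ and satisfies $\theta\bar\Phi(\psi(g))=\bar\Phi(g)$ for $g>a$. We may write $X=\psi(\Gamma)$ entrywise, with $\Gamma$ Gaussian.

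For $g>a$, we have $\psi'(g)=h(g)/h(\psi(g))$, where $h=-\bar\Phi'/\bar\Phi$. This ratio is continuous on $[a,\infty)$ and tends to $1$. Thus $\psi$ is Lipschitz, with a constant depending only on $\theta$.

For $\delta\in(0,1)$, define
$$\xi(g,y)=|y|-\operatorname{sign}(\psi(g))\,y,\qquad v(g,y)=\min\Big\{\sqrt\xi,\ \frac\xi\delta,\ \frac{\big||g|-a\big|}\delta\Big\}.$$
The function $v$ is $(2/\delta)$-Lipschitz in $y$. It is $(1/\delta)$-Lipschitz in $g$, since $\xi$ is piecewise constant in $g$ and $v$ vanishes at the jumps. Put
$$V(Q)=\Big(\sum_{i,l}v\big(\Gamma_{il},(QX)_{il}\big)^2\Big)^{1/2}.$$
Then $V(Q)^2\le\Delta(Q)$. As a function of $\Gamma$, $V(Q)$ is $\ell$-Lipschitz, with $\ell$ depending only on $\theta$ and $\delta$. Also,
$$|V(Q)-V(Q')|\le(2/\delta)\|(Q-Q')X\|_F. \tag{18}$$

**The expectation** Let $q$ be the $i$th row of $Q$, let $x=\psi(g)$ be a column of $X$, and put $y=q^\top x$ and $w=\|q-e_i\|_2$. Given the support of $x$, the variable $y$ is centered Gaussian with variance $\tau=\sum_{j:x_j\ne0}q(j)^2\in[0,1]$.

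We have $\sqrt\tau\ge\tau+\frac12\tau(1-\tau)$ and $\mathbb E\tau=\theta$. Moreover,
$$\mathbb E\,\tau(1-\tau)=\theta(1-\theta)(1-\|q\|_4^4)\ge\tfrac12\theta(1-\theta)d(q)^2.$$
Hence $\mathbb E|y|=\sqrt{2/\pi}\,\mathbb E\sqrt\tau\ge\mu+7c_2d(q)^2$. Since $q(i)=1-w^2/2$,
$$\mathbb E\,\xi(g_i,y)=\mathbb E|y|-\mu q(i)\ge\tfrac\mu2w^2+7c_2d(q)^2. \tag{19}$$

Fix $\varepsilon_1\in(0,\mu/2)$. We claim that some $\delta$, depending only on $\theta$ and $\varepsilon_1$, gives
$$\mathbb E\,v(g_i,y)^2\ge(\tfrac\mu2-\varepsilon_1)w^2+7c_2d(q)^2. \tag{20}$$
The right side is at most $w^2$, since $d(q)\le w$.

Suppose first that $0<w\le1$. The variable $y'=\sum_{j\ne i}q(j)x_j$ is independent of $g_i$. It satisfies $\mathbb Ey'^2\ge\theta w^2/2$ and $\mathbb Ey'^4\le(3/\theta)(\mathbb Ey'^2)^2$. The Paley-Zygmund inequality gives $\mathbb P(y'^2\ge\theta w^2/4)\ge\theta/12$. On the event $|g_i|\le a/2$ we have $\xi=|y'|$. Therefore
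$$\mathbb Ev^2\ge w_0\,w^2\min\{1/w,1/\delta^2\}$$
for some $w_0=w_0(\theta)\in(0,1)$. This proves (20) for $w\le w_0$, provided $\delta^2\le w_0$.

For $w>w_0$, use
$$0\le\xi-v^2\le\delta^2+\xi\,\mathbf 1\{(|g_i|-a)^2<\delta\ \text{ or }\ \xi>1/\delta\}.$$
Since $\mathbb E\xi^2\le4$, the expectation of the right side tends to zero with $\delta$, uniformly in $n$ and $q$. Choose $\delta$ to make it at most $\varepsilon_1w_0^2$. Then (19) gives (20).

Put $\nu(Q)=(\mathbb EV(Q)^2)^{1/2}$. Summing (20) and using Lemma 4, we get $\nu(Q)^2\ge L\beta$, where
$$\beta=(\tfrac\mu2-\varepsilon_1)\|E\|_F^2+c_2\operatorname{dist}(Q,\mathcal P_n)^2,\qquad0\le\beta\le\|E\|_F^2\le2\|E\|_*.$$

**Uniformity** Apply Lemma 9 with $T=t=1$, and write $\bar e=e_1(Q)\le C\eta(\|E\|_*+1)$. By Lemma 5(a), part (c) applies to
$$W(Q)=(\mathbb EV(Q)-V(Q))_+^2/(2\ell^2).$$
Lemma 5(a) also gives $\mathbb EV\ge\nu-\ell$. Thus $V(Q_1)\ge\nu(Q_1)-\ell-\ell\sqrt{2L\bar e}$.

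By (18), replacing $Q_1$ by $Q$ changes each of $V$ and $\nu$ by at most $(18/\delta)\sqrt{L\bar e}$. For $V$ this uses (8), and for $\nu$ it uses $\mathbb E\|MX\|_F^2=\theta L\|M\|_F^2$. Since $L\bar e\ge1$, we obtain $V(Q)\ge\sqrt{L\beta}-C_1\sqrt{L\bar e}$, with $C_1$ depending only on $\theta$ and $\delta$. Consequently,
$$\Delta(Q)/L\ge\beta-2C_1\sqrt{\beta\bar e}\ge\beta-CC_1\sqrt\eta\,(\|E\|_*+1).$$
Choose $\varepsilon_1\le\varepsilon/4$, then $\delta$ as above, and finally $\eta$ with $CC_1\sqrt\eta\le\varepsilon/2$. □
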